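# A Typical Conditional Copula Is Determined by Its Partial Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of the conditional copula process is the partial copula. We ask how much of the remaining Karhunen-Loève expansion this mean determines. The covariance operator never exceeds an operator computed from the partial copula alone, and we prove that the two are equal for a residual set of models, simultaneously for all laws of the covariate. On this set the partial copula determines the law of the process, and each trajectory is a function of one observed pair. The result holds among models that are arbitrarily smooth in the covariate and whose copulas have gradients that are Hölder continuous of every order below one. It fails for Lipschitz gradients. We deduce a consistent rank estimator of the trajectories, and the existence of extreme copulas with almost two derivatives.

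**Keywords.** conditional copula process; partial copula; Karhunen-Loève expansion; identifiability; Baire category; Riesz product.

## 1. Introduction

Let $(Y_1,Y_2)$ be a random pair and $X$ a covariate with values in $[0,1]$. Suppose that the conditional margins $F_{1x},F_{2x}$ are continuous, and put $U=F_{1X}(Y_1)$, $V=F_{2X}(Y_2)$. The conditional copula [11] and the partial copula [1] are
$$C_x(u,v)=\mathbb P(U\le u,V\le v\mid X=x),\qquad \bar C(u,v)=\mathbb P(U\le u,V\le v).$$
Djaloud and Seck [3] treat $C_X$ as a random element of $L^2([0,1]^2)$, with mean $\bar C$ and covariance operator $\Gamma$, and expand it in the eigenfunctions of $\Gamma$:
$$C_X=\bar C+\sum_{k\ge1}\xi_k\varphi_k. \tag{1}$$
They estimate $\bar C$ from the pairs $(U_i,V_i)$, but $\Gamma$ from the trajectories $C_{X_i}$, which are not observed. This raises a question: how much of (1) is already fixed by its first term?

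The known examples suggest that very little is. Spanhel and Kurz [12] note that, for uniform $X$, all the models
$$C_x(u,v)=uv+t(1-2x)uv(1-u)(1-v),\qquad |t|\le1,$$
have partial copula $\Pi(u,v)=uv$. What they recover from $\bar C$ are averages, such as the mean conditional Spearman's rho and the mean tail coefficients. See [6] for recent work on the relation between the two copulas.

The mean does determine the process when it is an extreme point of the set of copulas, because the process is then constant. Douglas [4] and Lindenstrauss [8] showed that $\bar C$ is extreme exactly when the functions $a(u)+b(v)$ are dense in $L^1(\bar C)$, and [8] proved that $\bar C$ is then singular. Later, Losert [10] constructed an extreme copula with full support that is not carried by countably many graphs. For the uniform metric, singular copulas are typical in the sense of Baire category [5].

In this paper we show that typically the first term determines the whole expansion. Since the constant process $\bar C$ always has the right mean, this has to be understood in two senses. First, the true process is the most variable one with its mean: every other is a conditional expectation of a copy of it. Second, two typical models with the same partial copula give processes with the same law. Both statements hold in spaces of copulas with almost two derivatives, and both fail when the gradients are Lipschitz. The models concerned are singular, so they do not belong to the usual parametric families. The result has content even for a constant covariate, where it gives continuously differentiable extreme copulas. We know of no earlier example of these.

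The proof uses two known tools. One is an auxiliary coordinate whose increments reproduce a given function, which Kun [7] used to remove circulations from graphings; Lemma 3.1 is a version of that device. The other is the Riesz product [13]. The main new step is a product that alternates between $u$ and $v$. It moves the function to be reproduced to frequencies so high that the first tool costs almost no regularity.

The rest of the paper is arranged as follows. Section 2 introduces the residual process of a partial copula and the bound it gives on $\Gamma$. Section 3 proves that the bound is typically attained and that the regularity threshold is sharp. Section 4 constructs the estimator and proves its consistency. Two approximation lemmas are in the Appendix.

## 2. Residual process of a partial copula

We identify a copula with its probability measure. Each of $U$ and $V$ is uniform and independent of $X$. The pair $(U,V)$ is independent of $X$ only when $\Gamma=0$. Inside expectations we write $f$ for $f(U,V)$.

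Call $g(u,v)=a(u)+b(v)$ *additive* if $a$ and $b$ are continuous. Let $\mathcal A$ be the closure of the additive functions in $L^2(\bar C)$, and let $Q$ be the orthogonal projection onto $\mathcal A^\perp$. The function $Qf$ is familiar as the efficient influence function for $\int f\,d\bar C$ when the margins are known [2].

For $\mathbf u=(u,v)$, let $\mathbb I_{\mathbf u}$ be the indicator of $[0,u]\times[0,v]$. The *residual process* is
$$Z(\mathbf u)=(Q\mathbb I_{\mathbf u})(U,V).$$
The map $\mathbf u\mapsto Q\mathbb I_{\mathbf u}$ is continuous into $L^2(\bar C)$, so $Z$ is a centred square-integrable random element of $L^2([0,1]^2)$. Its law, and hence its covariance operator $\Gamma^*$, depend only on $\bar C$.

For $f\in L^2(\bar C)$, put
$$\xi_f=\mathbb E[f\mid X]-\mathbb Ef=\int f\,dC_X-\int f\,d\bar C .$$
The map $f\mapsto\xi_f$ is a linear contraction into $L^2(\mathbb P)$.

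**Proposition 2.1.** Every conditional copula process satisfies
$$C_X=\bar C+\mathbb E[Z\mid X]. \tag{2}$$
Consequently $\Gamma\le\Gamma^*$ and
$$\Delta:=\operatorname{tr}(\Gamma^*-\Gamma)=\mathbb E\|\bar C+Z-C_X\|_2^2. \tag{3}$$
Moreover, for $f\in L^2(\bar C)$, with infima taken over additive $g$,
$$\mathbb E(Qf-\xi_f)^2=\inf_g\mathbb E(f-\xi_f-g)^2=\inf_g\mathbb E\operatorname{Var}(f-g\mid X). \tag{4}$$

**Proof.** Since $U$ and $V$ are each independent of $X$, we have $\xi_g=0$ for additive $g$, and hence for all $g\in\mathcal A$. Thus $\xi_f=\xi_{Qf}=\mathbb E[Qf\mid X]$. Taking $f=\mathbb I_{\mathbf u}$ gives (2). It follows that $\Gamma^*-\Gamma$ is the covariance operator of $Z-\mathbb E[Z\mid X]$, which gives the inequality and (3).

Both $Qf$ and $\xi_f$ are orthogonal to $\mathcal A$, while $f-Qf\in\mathcal A$. This proves the first equality in (4). Both infima may be restricted to those $g$ with $\mathbb Eg=\mathbb Ef$. For such $g$ we have $\mathbb E[f-g\mid X]=\xi_f$, which proves the second. $\Box$

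We call the process *saturated* if $\Gamma=\Gamma^*$. By (3), this means that
$$C_X=\bar C+Z\quad\text{almost surely}. \tag{5}$$
In that case $\bar C$ determines the law of $C_X$, including its eigenvalues and eigenspaces. By (2), every other process with mean $\bar C$ is a conditional expectation of a copy of $C_X$.

The next result shows that saturation requires a singular partial copula.

**Proposition 2.2.** Suppose that $\bar C$ has a nonzero absolutely continuous part. Then the covariance operators of the conditional copula processes with mean $\bar C$ have no greatest element. In particular, none of these processes is saturated.

**Proof.** We start with the rectangle argument of [8]. Let $c$ be the density of the absolutely continuous part. Choose $\eta>0$ and a Borel set $E\subset\{c\ge\eta\}$ of positive area that carries no singular mass. By the density theorem, $E$ fills more than three quarters of some dyadic square, of side $2h$ say. Hence the lower left quarter of that square contains a set $E_0$ of positive area whose four translates $E_0+(ih,jh)$, $i,j\in\{0,1\}$, lie in $E$. Put $f=(-1)^{i+j}\eta/c$ on these translates and $f=0$ elsewhere.

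Let $r_1,r_2,\dots$ be distinct Rademacher functions with periods dividing $h$, and put $f_n(u,v)=r_n(u)f(u,v)$. Then $|f_n|\le1$ and $f_n\,d\bar C$ has zero margins, so $(1\pm f_n)\,d\bar C$ are copulas. Choosing between them with a fair coin gives a process with mean $\bar C$ for which
$$\mathbb E\xi_{f_n}^2=\Big(\int f^2d\bar C\Big)^2=:\sigma>0 .$$

Suppose that $C_X$ has the greatest covariance operator. For any process, $\langle\Gamma\phi,\phi\rangle=\mathbb E\xi_\psi^2$ with $\psi(s,t)=\int_s^1\int_t^1\phi$. Such functions $\psi$ include all smooth functions with compact support in the open square, so they are dense in $L^2(\bar C)$. By continuity, $C_X$ must satisfy $\mathbb E\xi_{f_n}^2\ge\sigma$ for every $n$. But the variables $r_n(U)$ are orthonormal given $X$, so Bessel's inequality yields
$$\sum_n\xi_{f_n}^2=\sum_n\mathbb E[r_n(U)f\mid X]^2\le1,$$
a contradiction. $\Box$

## 3. A Riesz product approach to identification

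For $0<\theta\le1$, let $\|H\|_{1,\theta}$ be the sum of $\|H\|_\infty$, $\|\nabla H\|_\infty$ and the $\theta$-Hölder constant of $\nabla H$ on $[0,1]^2$. Let $\mathcal E$ be any one of the following spaces:

- the continuous functions on $[0,1]^2$, with the uniform norm;
- the continuously differentiable functions, with their usual norm;
- the Fréchet space of functions with $\|H\|_{1,\theta}<\infty$ for all $\theta<1$, with these norms.

Fix $\nu\in\{0,1,\dots,\infty\}$. A *model* is a $\nu$ times continuously differentiable map $x\mapsto C_x$ from $[0,1]$ to $\mathcal E$ whose values are copulas. The set $\mathcal M$ of models carries the topology of uniform convergence of each of these derivatives. It is closed in a Fréchet space, so Baire's theorem applies. For $\nu\ge2$ the scores are twice continuously differentiable in $x$, as assumed in [3].

A *cosine polynomial* is a finite sum $\sum c_{ij}\cos(\pi iu)\cos(\pi jv)$ with $i,j\ge0$. Its *frequencies* are the pairs $(i,j)$ with $c_{ij}\ne0$, and its *degree* is the largest $i$ or $j$ among them. A copula is *elementary* if its density is a strictly positive cosine polynomial. We write $\omega(s)$ for the distance from $s$ to $2\mathbb Z$.

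In view of (4), we want to perturb a model so that, for one additive $g$, the function $f-g$ is nearly constant under each $C_x$. We first encode a single number $r$ as a difference.

**Lemma 3.1.** Let $L\ge2$ be an integer and $m=L^3$. There is a function
$$\kappa(r,s,t)=1+r\sum_{j=1}^{m-1}\beta_j\cos(\pi jt)+\sum_{i,j=1}^{m-1}\kappa_{ij}(r)\cos(\pi is)\cos(\pi jt), \tag{6}$$
with constants $\beta_j$ and polynomials $\kappa_{ij}$ of degree at most $m$, such that for $|r|\le1$ we have $0\le\kappa\le m$ and
$$\int_0^1\!\!\int_0^1\big(r-L(t-s)\big)^2\kappa(r,s,t)\,ds\,dt\le\frac{36}{L}. \tag{7}$$

**Proof.** Let $\rho$ be the average of $m$ independent signs of mean $r$. Let $W$ be uniform on $[0,1]$ and independent of $\rho$. Put $W'=W+\rho/L$ if this number lies in $[1/L,1-1/L]$. If it is smaller, draw $W'$ uniformly from $[0,1/L]$; if it is larger, draw $W'$ uniformly from $[1-1/L,1]$.

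Given $\rho$, the two exceptional events have probabilities $(1-\rho)/L$ and $(1+\rho)/L$. Hence $W'$ has density
$$1+r\,\big(\mathbb I_{[1-1/L,1]}-\mathbb I_{[0,1/L]}\big). \tag{8}$$
Also, $|\rho-L(W'-W)|$ is at most $2$ on these events and is zero otherwise.

Now let
$$\Phi(s,y)=1+2\sum_{j=1}^{m-1}(1-j/m)\cos(\pi js)\cos(\pi jy).$$
On $[0,1]$, the function $\Phi(\cdot,y)$ is the density of $\omega(y+D)$, where $D$ has the Fejér density
$$\frac{\sin^2(m\pi z/2)}{2m\sin^2(\pi z/2)}\le\frac1{2mz^2},\qquad |z|\le1 .$$
Therefore $0\le\Phi\le m$ and $\int_0^1(s-y)^2\Phi(s,y)\,ds\le1/m$ for $y\in[0,1]$.

Define $\kappa(r,s,t)=\mathbb E[\Phi(s,W)\Phi(t,W')]$. This is a polynomial of degree at most $m$ in $r$. Since $\mathbb E\Phi(s,W)=1$, we have $0\le\kappa\le m$. The uniformity of $W$ and (8) give the form (6). By Minkowski's inequality, the square root of the integral in (7) is at most
$$m^{-1/2}+(8/L)^{1/2}+2Lm^{-1/2}\le6L^{-1/2}.\qquad\Box$$

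The following proposition is the main step. The same $g$ has to serve all the copulas.

**Proposition 3.1.** Let $C^0,\dots,C^h$ be elementary copulas, let $f$ be a cosine polynomial, and put $\mu_l=\int f\,dC^l$. For every $\theta\in(0,1)$ and $\epsilon>0$ there are copulas $\tilde C^0,\dots,\tilde C^h$ with cosine polynomial densities, and one additive function $g$, such that for all $l$
$$\|\tilde C^l-C^l\|_{1,\theta}\le\epsilon,\qquad\int(f-\mu_l-g)^2\,d\tilde C^l\le\epsilon .$$

**Proof.** We drop the index $l$ and write $p$ for the density of $C^l$. The parameters $A,B,P,n_j,M_j,k,L,N$ below are chosen to be the same for all $l$. By the *cost* of a change of density we mean the norm $\|\cdot\|_{1,\theta}$ of the resulting change of distribution function.

*Step 1: centring given $V$.* The function $d(v)=\int_0^1(f-\mu)p\,du$ has integral zero. Take an integer $n_0>\deg f+\deg p$ and set
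$$p_0=p+A^{-1}\cos(\pi n_0u)\,d(v),\qquad R_0=f-\mu-2A\cos(\pi n_0u).$$
Both have degree at most $n_0$, and $p_0$ has uniform margins. Fix $A$ so large that $p_0\ge0$ and the cost is at most $\epsilon/4$. Orthogonality of the cosines gives
$$\int_0^1p_0R_0\,du=d(v)-d(v)=0. \tag{9}$$
Let $P$ be an upper bound for $p_0$.

*Step 2: moving the remainder to high frequencies.* Fix an integer $B$ with $B^{1-\theta}\ge9^{10}$. An integer $n_1\ge Bn_0$ and a number $M_0\ge\|R_0\|_\infty$ will be chosen shortly. For $j\ge1$ put $n_j=B^{j-1}n_1$, $M_j=3^jM_0$, and
$$e_j=\cos(\pi n_jv)\ \text{ for odd }j,\qquad e_j=\cos(\pi n_ju)\ \text{ for even }j .$$
Define recursively
$$p_j=p_{j-1}\Big(1+\frac{R_{j-1}}{M_{j-1}}e_j\Big),\qquad R_j=R_{j-1}-2M_{j-1}e_j .$$
By induction,
$$|R_j|\le M_j,\qquad 0\le p_j\le2^jP,\qquad\deg R_j\le n_j,\qquad\deg p_j\le2n_j .$$
In the product $p_jR_j$ the low frequencies cancel:
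$$p_jR_j=p_{j-1}\Big(\frac{R_{j-1}^2}{M_{j-1}}-2M_{j-1}\Big)e_j-p_{j-1}R_{j-1}\,(2e_j^2-1). \tag{10}$$
Here $2e_j^2-1$ is a cosine of frequency $2n_j$, and the two factors multiplying the cosines have degree at most $4n_{j-1}\le n_j/2$. So, in the variable on which $e_j$ depends, all frequencies of $p_jR_j$ are at least $n_j/2$.

Since $e_{j+1}$ depends on the other variable, for $j\ge1$ the increment
$$p_{j+1}-p_j=p_jR_je_{j+1}/M_j$$
has all its frequencies in $[n_j/2,\,2n_{j+1}]^2$. In particular, its margins vanish. It is bounded by $2^jP$, so by Lemma A.1 the total cost of these increments is at most
$$4c_0PB\sum_{j\ge1}2^jn_j^{\theta-1}\le12c_0PB\,n_1^{\theta-1}.$$
This bound does not involve $M_0$. Fix $n_1$ so that it is at most $\epsilon/4$.

The remaining increment is $p_1-p_0=p_0R_0e_1/M_0$. Its integral in $u$ vanishes by (9), and its integral in $v$ vanishes because $n_1>2n_0$. Fix $M_0$ so large that its cost is at most $\epsilon/4$. Every $p_j$ is now a copula density, reached from $p$ at cost at most $3\epsilon/4$.

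*Step 3: encoding the remainder.* Let $k$ be large and even. Put $L=\lceil36M_k^2/\epsilon\rceil$, $m=L^3$ and $N=2(m+4)n_k$. With $\kappa$ from Lemma 3.1, set
$$\tilde p(u,v)=p_k(u,v)\,\kappa\big(R_k(u,v)/M_k,\,Nu,\,Nv\big)\ \ge0 .$$

Expand $\tilde p-p_k$ by (6). The terms from the double sum have both frequencies at least $N/2$, because $p_k\kappa_{ij}(R_k/M_k)$ has degree at most $(m+2)n_k$. The terms from the single sum are multiples of $p_kR_k\cos(\pi jNv)$. Their frequencies in $v$ are at least $N/2$. Their frequencies in $u$ are at least $n_k/2$ by (10), since $k$ is even.

Thus all frequencies of $\tilde p-p_k$ lie in $[n_k/2,\,mN]^2$, and $\tilde p$ is the density of a copula $\tilde C$. We have $|\tilde p-p_k|\le m2^kP$ and $mN\le10m^2n_k$. By Lemma A.1, the cost of this step is at most
$$20c_0P\,m^3\,2^k\,n_k^{\theta-1}.$$
As $k\to\infty$ with the earlier choices fixed, $m^3=L^9=O(9^{9k})$ and $n_k^{\theta-1}=O(9^{-10k})$. So the cost tends to zero, and we fix $k$ so that it is at most $\epsilon/4$.

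Finally, define
$$g=2A\cos(\pi n_0u)+2\sum_{j=1}^kM_{j-1}e_j+M_kL\big(\omega(Nv)-\omega(Nu)\big).$$
This function is additive and does not depend on $l$. We have
$$(f-\mu-g)^2\,\tilde p=M_k^2\,p_k\,G(R_k/M_k,Nu,Nv),$$
where $G(r,s,t)=\big(r-L(\omega(t)-\omega(s))\big)^2\kappa(r,s,t)$.

Write $G=\sum_{i\le m+2}r^iG_i(s,t)$. Each $G_i$ is even and $2$-periodic in each variable, so the cosine series of $G_i(Nu,Nv)$ contains only frequencies divisible by $N$. Each $p_kR_k^i$ has degree less than $N$. Hence the integral of their product is the product of their integrals, and (7) gives
$$\int(f-\mu-g)^2d\tilde C=M_k^2\iint p_k\Big(\iint G(R_k/M_k,s,t)\,ds\,dt\Big)du\,dv\le\frac{36M_k^2}{L}\le\epsilon .\qquad\Box$$

We can now answer the question of the Introduction.

**Theorem 3.1.** For each of the three spaces $\mathcal E$ and each $\nu$, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal M$ with the following properties.

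(a) For every model in $\mathcal G$ and every law of $X$, the process $C_X$ is saturated, and $X$ is almost surely a function of $(U,V)$.

(b) If two models $C,C'\in\mathcal G$, with any two covariate laws, have the same partial copula, then the two processes have the same law. If both covariates are uniform, then either $C'_x=C_x$ for all $x$, or $C'_x=C_{1-x}$ for all $x$.

(c) For every model in $\mathcal G$ and every $x$, the copula $C_x$ is an extreme point of the set of all copulas.

**Proof.** For $f=\cos(\pi iu)\cos(\pi jv)$ and $\epsilon>0$, let $\mathcal O(f,\epsilon)$ be the set of models for which some additive $g$ satisfies
$$\sup_x\operatorname{Var}_{C_x}(f-g)<\epsilon .$$
For fixed $g$, the variance is a uniformly continuous function on the compact set of copulas with the uniform metric. Hence $\mathcal O(f,\epsilon)$ is open.

To see that it is dense, fix a model and an open neighbourhood of it. Put $\mu(x)=\int f\,dC_x$ and $b_l(x)=\binom hl x^l(1-x)^{h-l}$. Take $h$ large, and then elementary copulas $C^l$ close to $C_{l/h}$. By Lemma A.2 we can arrange that $\sum_lb_l(x)C^l$ lies in the neighbourhood. Since $\mu$ is continuous and the weights $b_l(x)$ concentrate where $l/h$ is near $x$, we can also arrange that
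$$\sup_x\sum_lb_l(x)\big(\mu_l-\mu(x)\big)^2<\epsilon/4,\qquad\mu_l=\int f\,dC^l .$$
Apply Proposition 3.1 with $\theta$ close enough to $1$ and a small enough tolerance, below $\epsilon/4$. The model $\tilde C_x=\sum_lb_l(x)\tilde C^l$ still lies in the neighbourhood, and
$$\operatorname{Var}_{\tilde C_x}(f-g)\le2\sum_lb_l(x)\Big[\int(f-\mu_l-g)^2d\tilde C^l+\big(\mu_l-\mu(x)\big)^2\Big].$$
The supremum of the right side is less than $\epsilon$, which proves density.

Next, let $\mathcal I(\epsilon)$ be the set of models with $C_x\ne C_y$ whenever $|x-y|\ge\epsilon$. It is open by compactness. It is also dense. Indeed, a model $\sum_lb_l(x)C^l$ with elementary $C^l$ becomes injective if we add $\eta x\cos(\pi nu)\cos(\pi nv)$ to its density, with $n$ above all the degrees and then $\eta>0$ arbitrarily small.

Let $\mathcal G$ be the intersection of the sets $\mathcal O(f,\epsilon)$ and $\mathcal I(\epsilon)$ over all $i,j$ and all rational $\epsilon>0$. By Baire's theorem it is a dense $G_\delta$.

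(a) For a model in $\mathcal G$ and any law of $X$, (4) gives $Qf=\xi_f$ for every product of cosines $f$. These products span a dense subspace of $L^2(\bar C)$, so the identity extends to $f=\mathbb I_{\mathbf u}$. This is (5). The map $x\mapsto C_x$ is continuous and injective, so $X$ is a continuous function of $C_X=\bar C+Z$.

(b) Both processes have the law of $\bar C+Z$. For uniform covariates, the support of this law is the arc $\{C_x\}=\{C'_x\}$. Hence $C'_x=C_{\phi(x)}$ for a homeomorphism $\phi$ of $[0,1]$. Equality of the laws forces $\phi$ to preserve Lebesgue measure, so $\phi$ is the identity or the reflection.

(c) Take $X=x$ almost surely. Then $\bar C=C_x$ and $\Gamma^*=\Gamma=0$. By Proposition 2.1, every process with mean $C_x$ is constant, so $C_x$ is not the midpoint of two distinct copulas. $\Box$

By (c), there are extreme copulas whose gradient is Hölder continuous of every order $\theta<1$. A copula with a Lipschitz gradient has a bounded density. At $\theta=1$, therefore, saturation is impossible by Proposition 2.2, and extremality is impossible by [8]. Statement (b) breaks down at the same point.

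**Proposition 3.2.** Define $\mathcal M$ using instead the space $\{H:\|H\|_{1,1}<\infty\}$, and let $X$ be uniform. Then every residual subset $\mathcal G$ of $\mathcal M$ contains two models with the same partial copula and different covariance operators.

**Proof.** Consider the affine space of all maps $x\mapsto C_x$ that have the required smoothness and agree with $\Pi$ on the boundary of the square. The set $\mathcal U=\{\sup_x\|C_x-\Pi\|_{1,1}<1\}$ is open in this space. It lies in $\mathcal M$, because its members have positive mixed derivatives almost everywhere.

The map $(\Theta C)_x=(C_x+\bar C)/2$ is a homeomorphism of the affine space, and it sends $\mathcal U$ into $\mathcal U$. So $\mathcal G\cap\Theta^{-1}\mathcal G$ is residual in $\mathcal U$ and contains a nonconstant model $C$. The models $C$ and $\Theta C$ have the same mean, and their covariance operators are $\Gamma\neq0$ and $\Gamma/4$. $\Box$

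## 4. Consistency of a rank estimator of the trajectories

Let $(U_i,V_i,X_i)$, $i=1,\dots,n$, be an i.i.d. sample, and let $\hat U_i,\hat V_i$ be the ranks of $U_i,V_i$ divided by $n$. We use only these ranks. They are available when the conditional margins are known. They are also available when the margins are unknown but do not depend on the covariate, and in that case the covariate need not be observed at all.

Formula (5) suggests taking the residuals of a two-way analysis of variance. Split $(0,1]$ into $k$ equal intervals, and let $I_i$ and $J_i$ be the indices of those containing $\hat U_i$ and $\hat V_i$. Let $\mathbf H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of the form $(a(I_i)-b(J_i))_{i\le n}$. Put $y_i(\mathbf u)=\mathbb I_{\mathbf u}(\hat U_i,\hat V_i)$ and
$$\hat Z(\mathbf u)=(\mathrm{Id}-\mathbf H)\,y(\mathbf u),\qquad\hat\Gamma=\frac1n\sum_{i=1}^n\hat Z_i\otimes\hat Z_i .$$
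The function $\hat Z_i$ estimates the centred trajectory $\zeta_i=C_{X_i}-\bar C$. The regression can be very badly conditioned, so we need a bound that does not depend on its conditioning. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 4.1.** For every $\mathbf u$, we have $\mathbb E|\mathbf H\zeta(\mathbf u)|^2\le\sqrt{k^3n}$.

**Proof.** We omit $\mathbf u$. The $\zeta_i$ are independent and centred, and $|\zeta_i|\le1/2$ by the Fréchet bounds. Put
$$S=\sum_{j=1}^k\Big|\sum_{i:I_i=j}\zeta_i\Big|+\sum_{j=1}^k\Big|\sum_{i:J_i=j}\zeta_i\Big| .$$
The vector $\zeta$ is independent of $(I_i)_i$, and it is also independent of $(J_i)_i$. Conditioning on each in turn and applying the Cauchy-Schwarz inequality gives $\mathbb ES\le\sqrt{kn}$.

Let $w_i=a(I_i)-b(J_i)$, and let $t_0<\dots<t_q$, with $q<2k$, be the values taken by $a$ and $b$. Then $w=\sum_{l=1}^q(t_l-t_{l-1})w^l$, where
$$w^l_i=\mathbb I\{a(I_i)\ge t_l\}-\mathbb I\{b(J_i)\ge t_l\}\in\{0,\pm1\}.$$
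For fixed $i$, the nonzero $w_i^l$ all have the same sign. Hence $|w|^2\ge\sum_l(t_l-t_{l-1})^2|w^l|^2$.

The number $|\langle\zeta,w^l\rangle|$ is at most $S$, and it is also at most $|w^l|^2/2$. Therefore
$$\langle\zeta,w\rangle^2\le q\sum_l(t_l-t_{l-1})^2\langle\zeta,w^l\rangle^2\le kS|w|^2 .$$
Taking $w=\mathbf H\zeta$ gives $|\mathbf H\zeta|^2\le kS$. $\Box$

**Theorem 4.1.** Let $k\to\infty$ with $k^3/n\to0$. For every conditional copula process,
$$\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_{i=1}^n\big\|\hat Z_i-(C_{X_i}-\bar C)\big\|_2^2\le\Delta .$$
For every model in the set $\mathcal G$ of Theorem 3.1 and every covariate law, the limit is zero, and $\hat\Gamma\to\Gamma$ in probability in the Hilbert-Schmidt norm.

**Proof.** Fix $\mathbf u$ and an additive $g$. The vector $w=(g(I_i/k,J_i/k))_i$ lies in the range of $\mathbf H$, so
$$\hat Z-\zeta=(\mathrm{Id}-\mathbf H)(y-\zeta-w)-\mathbf H\zeta .$$
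The two terms are orthogonal, whence $|\hat Z-\zeta|^2\le|y-\zeta-w|^2+|\mathbf H\zeta|^2$.

By the Glivenko-Cantelli theorem, $\max_i|w_i-g(U_i,V_i)|\to0$ almost surely, and the proportion of indices with $y_i\ne\mathbb I_{\mathbf u}(U_i,V_i)$ also tends to zero. All these quantities are bounded. Together with Lemma 4.1, this gives
$$\limsup_n\ n^{-1}\mathbb E|\hat Z(\mathbf u)-\zeta(\mathbf u)|^2\le\mathbb E(\mathbb I_{\mathbf u}-\xi_{\mathbb I_{\mathbf u}}-g)^2 .$$
Take the infimum over $g$, use (4), and integrate over $\mathbf u$. The reverse Fatou lemma applies because $n^{-1}|\hat Z-\zeta|^2\le9/4$. By (3), this proves the first claim.

If $\Delta=0$, the inequality
$$\|\hat Z_i\otimes\hat Z_i-\zeta_i\otimes\zeta_i\|_{\mathrm{HS}}\le\|\hat Z_i-\zeta_i\|_2^2+2\|\zeta_i\|_2\|\hat Z_i-\zeta_i\|_2$$
shows that $\hat\Gamma-n^{-1}\sum_i\zeta_i\otimes\zeta_i\to0$ in probability. The last average converges to $\Gamma$ by the law of large numbers. $\Box$

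We claim no rate of convergence. Although exact recovery requires a singular partial copula, approximate recovery does not. For a fixed covariate law, (3) and (4) give
$$\Delta=\int\inf_g\mathbb E\operatorname{Var}(\mathbb I_{\mathbf u}-g\mid X)\,d\mathbf u .$$
The integrand is a bounded infimum of continuous functions of the model, so $\Delta$ is upper semicontinuous on $\mathcal M$. Since it vanishes on $\mathcal G$, the set $\{\Delta<\epsilon\}$ is open and dense for each $\epsilon>0$. By Lemma A.2, it contains a dense family of models with strictly positive analytic densities.

## Appendix

**Lemma A.1.** There is an absolute constant $c_0$ with the following property. Let $h$ be a cosine polynomial with all frequencies in $[\lambda,\Lambda]^2$, where $1\le\lambda\le\Lambda$, and let $H(u,v)=\int_0^u\int_0^vh$. Then for $0<\theta\le1$,
$$\|H\|_{1,\theta}\le c_0\|h\|_\infty\,\Lambda^\theta/\lambda .$$

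**Proof.** For $T(z)=\sum_{\lambda\le|j|\le\Lambda}c_je^{i\pi jz}$, the classical inequalities of Bohr and Bernstein state, respectively, that
$$\|T\|_\infty\le\frac{\|T'\|_\infty}{2\lambda},\qquad\|T'\|_\infty\le\pi\Lambda\|T\|_\infty .$$
In each variable, $\partial_1H$ and $\partial_2H$ have this form. The first inequality bounds both by $\|h\|_\infty/(2\lambda)$, and the same bound follows for $H$. The second shows that their increments over a distance $\delta$ are at most $\min(2,2\pi\Lambda\delta)\,\|h\|_\infty/(2\lambda)$. Finally, $\min(2,2\pi\Lambda\delta)\le2\pi(\Lambda\delta)^\theta$. $\Box$

**Lemma A.2.** For each of the three spaces $\mathcal E$, the elementary copulas are dense among the copulas in $\mathcal E$. Every model is the limit in $\mathcal M$, as $h\to\infty$, of the models $\sum_{l=0}^h\binom hlx^l(1-x)^{h-l}C_{l/h}$.

**Proof.** Let $C\in\mathcal E$ be a copula. Extend $C-\Pi$ to a function that is odd and $2$-periodic in each variable. Since $C-\Pi$ vanishes on the boundary of the square, the extension has the same regularity. Its double Fejér means converge uniformly, and so do their gradients in the differentiable cases. These means do not increase Hölder constants, so in the third space interpolation gives convergence in every norm $\|\cdot\|_{1,\theta}$ with $\theta<1$.

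Comparing Fourier coefficients shows that $\Pi$ plus the Fejér mean has density $\int\Phi(u,s)\Phi(v,t)\,dC(s,t)$, with $\Phi$ as in the proof of Lemma 3.1. This is a nonnegative cosine polynomial with uniform margins. Mixing it with a small multiple of $\Pi$ makes it strictly positive.

The second claim is the theorem that the Bernstein polynomials of a function with $j$ continuous derivatives converge uniformly together with these derivatives [9, Section 1.8]. Its proof applies unchanged to each norm of $\mathcal E$. $\Box$
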